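# The Sparse Direct Broyden Method Reaches Mesh Accuracy Within One Iteration of Newton's Method on Finely Discretized Convex Semilinear Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The sparse direct Broyden method of Cao and Han updates a sparse Jacobian approximation from one Jacobian–vector product per iteration. We ask what the method becomes when the equations discretize a differential equation and the mesh size $h$ tends to zero. We treat the standard difference scheme for $-\Delta u+f(t,u)=0$ on the unit cube in dimension at most three, with full steps and an exact initial Jacobian. Suppose that $f$ is convex in $u$, uniformly so on a subcube, that the linearizations are uniformly positive definite, and that the data obey mesh-independent bounds. Fix $q<3$. For small $h$ and every sufficiently small tolerance $\epsilon\ge h^q$, the method stops at most one iteration after Newton's method, and it takes $\log_2\log(1/\epsilon)+O(1)$ iterations. Schubert's method, started from a supersolution, takes asymptotically $1.44\ldots$ times as many. On one such problem, the dense direct Broyden method takes at least a constant times $\log(1/\epsilon)/\log\log(1/\epsilon)$. Without convexity the sparse method can also need this many iterations, but a rule for skipping rows restores a Newton-like local estimate.

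**Keywords:** sparse nonlinear equations; direct tangent condition; Schubert's method; semilinear elliptic equation; mesh independence

**MSC:** 65H10; 65N22; 90C53

## 1. Introduction

We study the sparse system

$$F(x)=Ax+f(x)=0,\qquad f(x)=(f_i(x_i))_{i\in\Omega_h}.\tag{1}$$

Here $d\in\{1,2,3\}$, $1/h\ge3$ is an integer, and $\Omega_h=\{h,2h,\dots,1-h\}^d$ has $n$ points. The matrix $A=-\Delta_h$ is the $(2d+1)$-point Laplacian with zero boundary values. Row $i$ of $F'(x)$ is supported on the stencil $N_i$, which consists of $i$ and its neighbors in $\Omega_h$.

A full step quasi-Newton method solves $B_ks_k=-F(x_k)$ and sets $x_{k+1}=x_k+s_k$. Let $s(i)$ denote $s$ with its entries outside $N_i$ set to zero, and let $e_i$ be the $i$th unit vector. The sparse least change update is

$$B_{k+1}=B_k+\sum_{i:\,s_k(i)\ne0}\frac{e_i^T(y_k-B_ks_k)}{s_k(i)^Ts_k(i)}\,e_is_k(i)^T.\tag{2}$$

The secant choice $y_k=F(x_{k+1})-F(x_k)$ gives Schubert's method [2]. The tangent choice $y_k=F'(x_{k+1})s_k$ gives the sparse direct Broyden (SDBroyden) method of Cao and Han [1]. Replacing every $s_k(i)$ by $s_k$ in the latter gives the dense direct Broyden method.

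Cao and Han prove superlinear convergence, which Schubert's method also has [3]. Their experiments show more. SDBroyden usually needs fewer iterations than both Schubert's method and the dense method, and only slightly more than Newton's method.

The general rate estimates do not explain this ordering. For Broyden's method, Gay's theorem [4] gives an R-order of at least $2^{1/(2n)}$, which tends to one under refinement. The explicit bounds in [5] have the form $(C/\sqrt k)^k$, which corresponds to about $\log(1/\epsilon)/\log\log(1/\epsilon)$ iterations. Newton's method needs $\log_2\log(1/\epsilon)+O(1)$ iterations, independently of the mesh [6].

The closest earlier work is that of Hart and Soul [7] and Kelley and Sachs [8]. The idea of treating a sparse secant update for a boundary value problem as a pointwise update of the coefficients is due to them, and [8] proves local superlinear convergence for pointwise updates. More recently, Egger et al. [9] proved mesh-independent global linear convergence for local quasi-Newton updates in magnetostatics. We know of no result showing that (2) attains the iteration count of Newton's method on (1).

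We ask what SDBroyden becomes as $h\to0$. With full steps and $B_0=F'(x_0)$, we prove the following.

(a) Consider the convex problems of Assumption 1 and fix $q<3$. For small $h$ and small $\epsilon\ge h^q$, SDBroyden needs at most one iteration more than Newton's method. This range includes the nominal discretization accuracy $h^2$. The starting point need not be close to the solution.

(b) If also $F(x_0)\ge0$, Schubert's method needs $\log_p\log(1/\epsilon)+O(1)$ iterations in the same range, where $p$ is the golden ratio.

(c) On a fixed smooth problem in this class, the dense method needs at least $c\log(1/\epsilon)/\log\log(1/\epsilon)$ iterations in that range.

(d) Without convexity, the same lower bound holds for SDBroyden in the worst case over problems and meshes. If rows with a very small step component are skipped, a Newton-like local estimate holds without convexity.

Thus the tangent condition saves a constant factor, and sparsity can save exponentially. The reason for (a) is that, after a smooth step of one sign, the update leaves an error whose rows have almost zero sum. Such an error need not be small, but it almost annihilates every smooth vector. Ellipticity keeps the steps smooth, and convexity keeps them of one sign.

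Section 2 contains the grid estimates and the local result in (d). Section 3 proves (a) and (b). Section 4 proves the two lower bounds, and Section 5 concludes.

## 2. The Sparse Update on a Grid and Local Convergence

Inequalities and powers of vectors are understood componentwise. The letters $C,c$ denote positive constants independent of $h$ and $k$. Put

$$w_i=\prod_{l=1}^d\sin(\pi i_l),\qquad Aw=\lambda w,\qquad \lambda=4dh^{-2}\sin^2(\pi h/2)\to d\pi^2 .$$

Note that $w_j\le2w_i$ for $j\in N_i$. For a vector $v$, write $\tilde v_i=v_i/w_i$ and

$$\|v\|=\max_i|\tilde v_i|,\qquad [v]=\max_{i,\ j\in N_i}\frac{|\tilde v_j-\tilde v_i|}{h},\qquad \langle v\rangle=h^d\sum_iw_iv_i .$$

Then $|\langle v\rangle|\le\|v\|_\infty\le\|v\|$. For matrices, $\|\cdot\|$ is the induced norm. Let $\operatorname{Lip}(v)$ be the largest value of $|v_j-v_i|/h$ over adjacent grid points, including boundary points, where $v=0$.

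The first lemma collects discrete forms of classical facts. Part (a) uses the maximum principle with an extra variable, as in [10]. The first estimate in (c) is a discrete uniform Hopf inequality; compare [11].

**Lemma 1.** *(a) For every $v$, one has $[v]\le2\|Av\|$ and $\operatorname{Lip}(v)\le2\|Av\|_\infty$.*

*Fix $0\le\lambda_0<d\pi^2$ and $M>0$, and let $h$ be small. Let $D$ be diagonal with entries in $[-\lambda_0,M]$. Then $G=(A+D)^{-1}$ exists and is entrywise nonnegative. Moreover:*

*(b) $\|Gr\|+[Gr]\le C\|r\|$ and $|Gr|\le C\|r\|_\infty w^{1/2}$ for every $r$.*

*(c) If $r\ge0$, then $Gr\ge c\langle r\rangle w$ and $\|Gr\|\le C\langle r\rangle^{1-\theta}\|r\|^\theta$, where $\theta=3d/(3d+1)$.*

**Proof.** (a) Put $\alpha_\pm(t)=\sin\pi(t\pm h)/\sin\pi t$ and

$$Lg(t)=h^{-2}\sum_\pm\alpha_\pm(t)\big(g(t\pm h)-g(t)\big).$$

The coefficient $\alpha_+$ is decreasing, $\alpha_++\alpha_-=2\cos\pi h$, and $\alpha_-(h)=\alpha_+(1-h)=0$. If $L_l$ denotes $L$ acting in coordinate $l$, then $(Av)_i/w_i=\lambda\tilde v_i-\sum_lL_l\tilde v_i$.

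Let $\Gamma>\|Av\|$ and $\psi(t)=t(2-t)$. For $(t,z),(t',z)\in\Omega_h$ with $t\le t'$, define

$$Z(t,t',z)=\tilde v(t',z)-\tilde v(t,z)-\Gamma\psi(t'-t).$$

Suppose that $Z$ has a positive maximum. There $t<t'$ and $\mathcal LZ\le0$, where $\mathcal L$ is the sum of the operators $L$ in all $d+1$ variables. At that point,

$$\mathcal L\big(\tilde v(t',z)-\tilde v(t,z)\big)\ge\lambda\big(\tilde v(t',z)-\tilde v(t,z)\big)-2\|Av\|>-2\Gamma .$$

Also $\alpha_+(t')+\alpha_-(t)\le2\cos\pi h\le\alpha_-(t')+\alpha_+(t)$. Since $\psi$ increases on $[0,1]$, this gives $\mathcal L\psi(t'-t)\le-4\cos\pi h\le-2$. Hence $\mathcal LZ>0$, a contradiction. Applying $Z\le0$ to $\pm v$ and to each coordinate proves the first bound.

For the second bound, repeat the argument on the closed grid with $v$ in place of $\tilde v$, $\alpha_\pm=1$ and $\Gamma>\|Av\|_\infty$. The maximum principle gives $|v(t,z)|\le\Gamma t(1-t)/2$, which excludes a positive maximum involving a boundary point.

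(b) The off-diagonal entries of $A+D$ are nonpositive, and $(A+D)w\ge(\lambda-\lambda_0)w>0$. Thus $G\ge0$ and $\|Gr\|\le\|r\|/(\lambda-\lambda_0)$. Since $AGr=r-DGr$, part (a) bounds $[Gr]$.

Let $\phi=\sin\pi t$ and $\phi_\pm=\sin\pi(t\pm h)$. From $\phi_++\phi_-\le2\phi$ and $\phi_+\phi_-=\phi^2-\sin^2\pi h\le\phi^2-4h^2$, we get

$$\sqrt{\phi_+}+\sqrt{\phi_-}\le\sqrt\phi\,(2-h^2/\phi^2).$$

Therefore $(Aw^{1/2})_i\ge w_i^{1/2}\sum_l\sin^{-2}(\pi i_l)\ge w_i^{1/2-2/d}\ge1$. For a large constant $\Gamma$,

$$(A+D)(w^{1/2}+\Gamma w)\ge1-\lambda_0w^{1/2}+\Gamma(\lambda-\lambda_0)w\ge\tfrac12 .$$

This proves the second estimate in (b).

(c) In one dimension, $(e^{-\tau A})_{ij}=2h\sum_le^{-\tau\lambda_l}\sin(l\pi i)\sin(l\pi j)$, with $\lambda_1\le\pi^2$ and $\lambda_l\ge4l^2$. Since $|\sin l\pi t|\le l\sin\pi t$, the sum is at least half its first term when $\tau\ge1$. Taking tensor products, we obtain the entrywise bounds

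$$G\ge(A+MI)^{-1}\ge\int_1^2e^{-M\tau}e^{-\tau A}\,d\tau\ge c\,h^dww^T .$$

This is the first estimate.

Now let $v=Gr\ne0$. By (b), $\tilde v\ge\|v\|/2$ at all grid points within sup-distance $\ell=c\|v\|/\|r\|\le1$ of a maximizer of $\tilde v$. These points form a box with at least $\ell/(2h)$ points on each side. Since $\sin\pi t\ge2\min(t,1-t)$, the sum of $h^dw_i^2$ over the box is at least $c\ell^{3d}$. By symmetry of $A$,

$$\langle r\rangle=\lambda\langle v\rangle+\langle Dv\rangle\ge(\lambda-\lambda_0)\langle v\rangle\ge c\|v\|^{3d+1}\|r\|^{-3d}.$$

This is the second estimate. □

We treat the two sparse methods together. Define

$$D[x,y]=\operatorname{diag}\Big(\int_0^1f_i'\big(x_i+t(y_i-x_i)\big)\,dt\Big),$$

so that

$$F(y)-F(x)=(A+D[x,y])(y-x).\tag{3}$$

Let $k'=k$ for SDBroyden and $k'=\max(k-1,0)$ for Schubert's method. Put

$$r_k=F(x_k),\qquad D_k=D[x_{k'},x_k],\qquad E_k=B_k-A-D_k .$$

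In both cases $y_k=(A+D_{k+1})s_k$. We always take $B_0=F'(x_0)$, so $E_0=0$. Let $E_{k,i}$ be row $i$ of $E_k$, written as a column, and let $\Pi_z$ be the orthogonal projection onto $z^\perp$. Then (2) and (3) give

$$E_{k+1,i}=\Pi_{s_k(i)}\big(E_{k,i}-(D_{k+1}-D_k)_{ii}\,e_i\big),\tag{4}$$

$$r_{k+1}=H_ks_k-E_ks_k,\qquad H_k=D[x_k,x_{k+1}]-D_k.\tag{5}$$

In particular, $E_{k+1}s_k=0$.

**Lemma 2.** *Suppose that $|f_i'|,|f_i''|\le M$ on an interval containing all components of $x_0,\dots,x_k$, where $k\ge1$. Then, for every $v$,*

$$\|E_1v\|\le Ch\operatorname{Lip}(s_0)\,(\|v\|+[v]).\tag{6}$$

*If $|s_{k-1}|\ge\mu w$ with $\mu>0$, then also*

$$\|E_kv\|\le Ckh\big([v]+\mu^{-1}[s_{k-1}]\,\|v\|\big).\tag{7}$$

**Proof.** Write $s=s_0$ and $g_i=(D_1-D_0)_{ii}$, so that $|g_i|\le M|s_i|$. If $s(i)=0$, row $i$ of $E_1$ vanishes. Otherwise,

$$|(E_1v)_i|=\frac{|g_i|}{s(i)^Ts(i)}\Big|\sum_{j\in N_i}s_j(s_jv_i-s_iv_j)\Big|\le C\max_{j\in N_i}|s_jv_i-s_iv_j|.$$

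We have

$$s_jv_i-s_iv_j=(s_j-s_i)v_i-s_i(w_j-w_i)\tilde v_i-s_iw_j(\tilde v_j-\tilde v_i).$$

If $\ell_i$ is the distance from $i$ to the boundary, then $|s_i|\le\ell_i\operatorname{Lip}(s)$ and $|w_j-w_i|\le Chw_i/\ell_i$. This proves (6).

Next write $s=s_{k-1}$. By (4), the rows of $E_k$ have Euclidean norm at most $2Mk$. Since $E_ks=0$,

$$(E_kv)_i=\sum_{j\in N_i}(E_k)_{ij}\,w_j\Big((\tilde v_j-\tilde v_i)-\frac{\tilde v_i}{\tilde s_i}(\tilde s_j-\tilde s_i)\Big).$$

This proves (7). □

Estimate (7) deteriorates where the step is very small. If those rows are skipped, no sign information is needed. Skipping updates with small denominators is a familiar safeguard, for instance in the SR1 method [12]. Here the threshold depends on the mesh.

**Theorem 1.** *Let $F(x^*)=0$ and $\|F'(x^*)^{-1}\|_\infty\le M$. Let each $f_i$ be $C^2$ with $|f_i'|,|f_i''|\le M$ on $[x_i^*-1,x_i^*+1]$. Modify full step SDBroyden by leaving row $i$ unchanged whenever $|s_{k,i}|<\sqrt h\,\|r_k\|_\infty$. There are $\delta,C>0$, depending only on $M$ and $d$, with the following property. If $\|x_0-x^*\|_\infty\le\delta$ and $\|r_0\|_\infty\le\delta$, then the iteration is well defined and, for all $k$,*

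$$\|r_{k+1}\|_\infty\le\min\big\{\tfrac12,\ C(\|r_k\|_\infty+\sqrt h)\big\}\,\|r_k\|_\infty .$$

**Proof.** Put $t_j=\|r_j\|_\infty$; we may assume these numbers are nonzero. Suppose that $t_{j+1}\le t_j/2$ and $\|s_j\|_\infty\le2Mt_j$ for $j<k$. Then $\sum_{j<k}\|s_j\|_\infty\le4M\delta$.

A skipped row obeys (4) without the projection. Thus, for $j\le k$, the rows of $E_j$ have norm at most $C\delta$, and $\|B_j-F'(x^*)\|_\infty\le C\delta$. For small $\delta$, it follows that $B_k$ is nonsingular and $\|s_k\|_\infty\le2Mt_k$. Since $As_j=-r_j-(D_j+E_j)s_j$, Lemma 1(a) gives $\operatorname{Lip}(s_j)\le Ct_j$ for $j\le k$.

Let $\sigma_{j,i}$ be the sum of row $i$ of $E_j$. For $j\le k$ and every $v$,

$$|(E_jv)_i-\sigma_{j,i}v_i|\le C\delta h\operatorname{Lip}(v).$$

If row $i$ is updated at step $j<k$, then $(E_{j+1}s_j)_i=0$ and $|s_{j,i}|\ge\sqrt h\,t_j$. Hence $|\sigma_{j+1,i}|\le C\delta\sqrt h$. If the row is skipped, its sum changes by at most $M\sqrt h\,t_j$. Since $\sum_jt_j\le2\delta$, we obtain $|\sigma_{k,i}|\le C\delta\sqrt h$ for all $i$.

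Now (5) gives $t_{k+1}\le C(t_k+\delta\sqrt h)t_k$. For small $\delta$ this is at most $t_k/2$, which closes the induction. □

## 3. Algorithm and Fine-Mesh Convergence

This section concerns the unmodified update.

**Algorithm 1** (Full step SDBroyden or Schubert method)

- **Step 0.** Choose $x_0$ and $\epsilon>0$. Put $B_0=F'(x_0)$ and $k=0$.
- **Step 1.** If $\|F(x_k)\|_\infty\le\epsilon$, return $x_k$ and the count $K(\epsilon)=k$.
- **Step 2.** Solve $B_ks_k=-F(x_k)$ and put $x_{k+1}=x_k+s_k$.
- **Step 3.** Form $B_{k+1}$ from (2), increase $k$ by one, and return to Step 1.

**Remark 1.** A user who knows the splitting (1) can recover the Jacobian from its product with the all-ones vector. Algorithm 1 is given only $B_0$ and the sparsity pattern, and it alters the entries belonging to $A$ as well.

**Assumption 1.** *There are $\lambda_0\in[0,d\pi^2)$, $M\ge\max(1,\lambda_0)$, a compact interval $J$ and a nonempty open cube $Q\subset(0,1)^d$, all independent of $h$, such that:*

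*(1) Each $f_i$ is $C^2$ on $J$, with $-\lambda_0\le f_i'\le M$ and $0\le f_i''\le M$. For $i\in Q$, also $f_i''\ge1/M$ on $J$.*

*(2) The system has a solution $x^*$. All components of $x^*$, of $x_0$ and of the first Newton iterate $x_1$ lie in $J$, at distance at least $1/M$ from its endpoints.*

*(3) $\|F(x_0)\|_\infty\le M$ and $\|x_1-x^*\|_\infty\ge1/M$.*

*(4) For Schubert's method only, $F(x_0)\ge0$.*

**Remark 2.** The constant $M$ may be large, so $x_0$ need not be close to $x^*$. The second condition in (3) excludes problems that the first step already solves in the limit. An example is $f_i(u)=e^u$ with $x_0=0$. There $x^*$ and $x_1$ have components in $[-1/8,0]$, and Lemma 1(c) gives first $x_1\le-cw$ and then $x_1-x^*\ge cw$. Concave problems reduce to convex ones on replacing $f_i(u)$ by $-f_i(-u)$.

We compare Algorithm 1 with the *reference iteration*

$$\bar x_0=x_0,\qquad \bar x_{k+1}=\bar x_k-\big(A+D[\bar x_{k'},\bar x_k]\big)^{-1}F(\bar x_k).$$

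For SDBroyden this is Newton's method, and we set $p=2$. For Schubert's method it is the pointwise secant method, and we set $p=(1+\sqrt5)/2$. Bars denote quantities of the reference iteration. Note that $\bar x_1=x_1$. For $k\ge1$, put

$$\rho_k=\|\bar r_k\|,\qquad a_k=\langle\bar r_k\rangle,\qquad R_k=\rho_k/a_k,$$

and set $\rho_0=a_0=R_0=1$.

The monotonicity in the next lemma is classical [13]. The estimate we need is that $\log R_k$ grows more slowly than $p^k$. It says that the residual cannot concentrate nearly as fast as it decays.

**Lemma 3.** *Under Assumption 1, for small $h$ and all $k\ge1$, one has $\bar r_k\ge0$, $x^*\le\bar x_k\le x_1$, and*

$$-\bar s_k\ge ca_kw,\qquad \rho_{k+1}\le C\rho_k\rho_{k'},\qquad a_{k+1}\ge ca_ka_{k'}.\tag{8}$$

*There is $\beta\in(1,p)$, independent of $h$, such that*

$$e^{-Cp^k}\le a_k\le\rho_k\le Ce^{-cp^k},\qquad R_k\le e^{C\beta^k}.\tag{9}$$

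*In addition, $\operatorname{Lip}(s_0)\le C$ and $\|r_0\|_\infty\ge c$.*

**Proof.** Lemma 1 gives $|s_0|\le C\|r_0\|_\infty w^{1/2}$ and $\operatorname{Lip}(s_0)\le C$. By Taylor's formula, $0\le\bar r_1\le Ms_0^2/2$. Hence $\rho_1\le C\|r_0\|_\infty^2\le C$. By (3) and Lemma 1(c), $x_1\ge x^*$ and

$$1/M\le\|x_1-x^*\|\le Ca_1^{1-\theta}\rho_1^\theta .$$

Thus $a_1\ge c$ and $\|r_0\|_\infty\ge c$. In the secant case, $s_0\le0$ by Assumption 1(4).

Suppose that $\bar r_k\ge0$ and $x^*\le\bar x_k\le\bar x_{k'}$, as holds for $k=1$. Then $\bar s_k\le-ca_kw$. By convexity,

$$(A+\bar D_k)(\bar x_{k+1}-x^*)=\big(\bar D_k-D[x^*,\bar x_k]\big)(\bar x_k-x^*)\ge0.\tag{10}$$

So $x^*\le\bar x_{k+1}\le\bar x_k$. Formula (5), with $E_k=0$, gives

$$\bar r_{k+1,i}=\gamma_{k,i}\,\bar s_{k,i}\,(\bar s_{k,i}+\bar s_{k',i}),\tag{11}$$

where $0\le\gamma_{k,i}\le M$, and $\gamma_{k,i}\ge1/(4M)$ for $i\in Q$. In the secant case, this follows by writing

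$$(\bar H_k)_{ii}=\int_0^1\big(f_i'(\bar x_{k,i}+t\bar s_{k,i})-f_i'(\bar x_{k,i}-t\bar s_{k-1,i})\big)\,dt .$$

Hence $\bar r_{k+1}\ge0$, and the induction continues. Taking the weighted sum of (11) over $Q$ gives the last inequality in (8). For $k=1$, use the term $\bar s_{1,i}^2$ and $a_1\ge c$.

Let $\vartheta=(M+\lambda_0)/(M+\lambda)\le1-c$. Then

$$0\le\bar D_k-D[x^*,\bar x_k]\le\bar D_k+\lambda_0I\le\vartheta(\bar D_k+\lambda I).$$

Since $(A+\bar D_k)w=(\bar D_k+\lambda I)w$, equation (10) yields $\|\bar x_{k+1}-x^*\|\le\vartheta\|\bar x_k-x^*\|$. Together with (11), this gives

$$\rho_{k+1}\le C\|\bar s_k\|\le C\min(\rho_k,\vartheta^k).$$

In particular, $\|\bar s_k\|\le C\|\bar s_{k'}\|$ for $k\ge2$. Therefore (11) and Lemma 1(c) give

$$\rho_{k+1}\le C\|\bar s_k\|\|\bar s_{k'}\|\le C(a_ka_{k'})^{1-\theta}(\rho_k\rho_{k'})^\theta\qquad(k\ge2).$$

The outer inequality also holds for $k=1$, because $c\le a_1\le\rho_1\le C$. This proves the middle inequality in (8).

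The recurrences in (8), with $a_1\ge c$ and $\rho_k\le C\vartheta^k$, imply the first part of (9). Dividing the last display by $a_{k+1}$ gives

$$\log R_{k+1}\le C+\theta(\log R_k+\log R_{k'}).$$

For $k\ge1$ we have $1+p^{k'-k}=p$. Since $\theta<1$, some $\beta\in(1,p)$ satisfies $\theta(1+\beta^{k'-k})<\beta$. Induction now gives $\log R_k\le C\beta^k$. □

We next show that Algorithm 1 follows the reference iteration with small *relative* error, for a number of steps that grows as $h\to0$.

**Theorem 2.** *Let Assumption 1 hold and fix $\eta\in(0,1)$. Let $m$ be the first index $k\ge1$ with $\rho_{k'}\le h^{1-\eta}$. Then $m=\log_p\log(1/h)+O(1)$. For small $h$, Algorithm 1 without its stopping test is well defined up to $x_{m+2}$, and*

$$\|F(x_k)-F(\bar x_k)\|\le h^{\eta/2}\|F(\bar x_k)\|\qquad(1\le k\le m),\tag{12}$$

$$\|I-B_k(A+D_k)^{-1}\|\le h^{1-o(1)}\qquad(0\le k\le m+1),\tag{13}$$

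$$\|F(x_{m+2})\|\le Ch^{3(1-\eta)}.\tag{14}$$

*For SDBroyden, the matrix $A+D_k$ in (13) is $F'(x_k)$.*

**Proof.** The formula for $m$ follows from (9). Choose $\alpha$ with $\log\beta/\log p<\alpha<1$, and put

$$T=\exp\big((\log(1/h))^\alpha\big).$$

By (9), for each fixed $C$ and small $h$, we have $CkR_jR_l\le T$ whenever $j,k,l\le m+2$. Moreover, $(2T^2)^m=h^{-o(1)}$.

Write $G_k=(A+D_k)^{-1}$ and $\Delta_k=\|r_k-\bar r_k\|$. As long as $x_k\in J^n$, (3) and Lemma 1 give $\|x_k-\bar x_k\|\le C\Delta_k$. We also use $\rho_{k+1}\le C\rho_k$ throughout.

*Step 1: accuracy of the matrix.* Let $1\le k\le m+1$ and $x_0,\dots,x_k\in J^n$. If $k\ge2$, assume that

$$\Delta_{k-1}+\Delta_k\le Ch^\nu\rho_{k-1},\qquad \nu=\min(\eta/2,1-\eta).\tag{15}$$

We claim that $\|E_kG_k\|\le hT$. For $k=1$, this follows from (6) and Lemma 1(b). For $k\ge2$, (8), (15) and $R_{k-1}\le T$ imply

$$-s_{k-1}\ge(ca_{k-1}-Ch^\nu\rho_{k-1})w\ge\tfrac c2a_{k-1}w .$$

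By (3) and Lemma 1(b), $[s_{k-1}]\le C\|r_k-r_{k-1}\|\le C\rho_{k-1}$. Thus (7) gives $\|E_kG_k\|\le CkhR_{k-1}\le hT$.

It follows that $B_k=(I+E_kG_k)(A+D_k)$ is nonsingular, and

$$\|s_k\|\le C\|r_k\|,\qquad\|E_ks_k\|\le2hT\|r_k\|.\tag{16}$$

*Step 2: propagation of the relative error.* Put $\delta_k=\max_{1\le j\le k}\Delta_j/\rho_j$. We prove by induction that, for $1\le k\le m$,

$$x_k\in J^n,\qquad\delta_k\le(2T^2)^kh^\eta\le h^{\eta/2}.$$

We have $\delta_1=0$. Suppose the assertion holds up to $k<m$. Then Step 1 applies. The entries of $D_k-\bar D_k$ are $O(\delta_k\rho_{k'})$, and

$$s_k-\bar s_k=-G_k\big(r_k-\bar r_k+E_ks_k+(D_k-\bar D_k)\bar s_k\big).$$

Therefore

$$\|s_k-\bar s_k\|+\|x_{k+1}-\bar x_{k+1}\|\le C(\delta_k+hT)\rho_k=o(1).$$

Since $x^*\le\bar x_{k+1}\le x_1$, we get $x_{k+1}\in J^n$.

The entries of $\bar H_k$ are $O(\rho_{k'})$, and those of $H_k-\bar H_k$ are $O((\delta_k+hT)\rho_{k'})$. By (5),

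$$r_{k+1}-\bar r_{k+1}=(H_k-\bar H_k)s_k+\bar H_k(s_k-\bar s_k)-E_ks_k .$$

Hence $\Delta_{k+1}\le C\delta_k\rho_k\rho_{k'}+ChT\rho_k$. On the other hand, (8) gives $\rho_{k+1}\ge c\rho_k\rho_{k'}/(R_kR_{k'})$. Since $k<m$, we have $\rho_{k'}>h^{1-\eta}$. Consequently,

$$\delta_{k+1}\le T\big(\delta_k+hT/\rho_{k'}\big)\le T^2(\delta_k+h^\eta).$$

This closes the induction and proves (12).

*Step 3: two further iterations.* Step 1 now applies for all $k\le m$. Since $\|s_m\|\le C\rho_m\le Ch^{1-\eta}$, we have $x_{m+1}\in J^n$. From (5) and (16),

$$\|r_{k+1}\|\le C(\rho_{k'}+hT)\rho_k\qquad(1\le k\le m).\tag{17}$$

Both $\|r_{m+1}\|$ and $\rho_{m+1}$ are therefore at most $Ch^{1-\eta}\rho_m$. So (15) holds for $k=m+1$, and Step 1 gives the remaining case of (13).

Now $\|s_{m+1}\|\le Ch^{2(1-\eta)}$, so $x_{m+2}\in J^n$. Using (5) and (16) once more,

$$\|r_{m+2}\|\le C\big(\|s_{m+1}\|+\|s_m\|+hT\big)\|r_{m+1}\|\le Ch^{3(1-\eta)}.$$

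This is (14). □

**Theorem 3.** *Let Assumption 1 hold and fix $0<q<3$. Let $\bar K(\epsilon)$ be the iteration count of the reference iteration with the same stopping test. There are $h_0,\epsilon_0,C>0$ such that, for $h\le h_0$ and $h^q\le\epsilon\le\epsilon_0$, Algorithm 1 is well defined until it stops, and*

$$K(\epsilon)\le\bar K(\epsilon)+1,\qquad\big|K(\epsilon)-\log_p\log(1/\epsilon)\big|\le C .$$

*In particular, SDBroyden needs at most one iteration more than Newton's method.*

**Proof.** Choose $\eta\in(0,1)$ with $3(1-\eta)>q$. We have $\|r_0\|_\infty\ge c$, and $a_k\le\|\bar r_k\|_\infty\le\rho_k$ for $k\ge1$. Thus (9) gives $\bar K(\epsilon)=\log_p\log(1/\epsilon)+O(1)$ when $\epsilon_0$ is small.

If $\bar K(\epsilon)\ge m+1$, then (14) gives $K(\epsilon)\le m+2\le\bar K(\epsilon)+1$. Otherwise, let $k=\bar K(\epsilon)\le m$. By (17),

$$\|r_{k+1}\|_\infty\le C(\rho_{k'}+hT)R_ka_k\le C(\rho_{k'}R_k+hT^2)\,\epsilon .$$

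Since $\beta<p$, (9) shows that $\rho_{k'}R_k\to0$ as $k\to\infty$, uniformly in $h$. For small $\epsilon_0$ and $h_0$, the right side is at most $\epsilon$. This proves the upper bounds.

For $1\le k\le m$, (12) gives

$$\|r_k\|_\infty\ge a_k-\Delta_k\ge a_k/2\ge\tfrac12e^{-Cp^k}.$$

Also $m\ge\log_p\log(1/\epsilon)-C$, because $\epsilon\ge h^3$. The lower bound follows. □

When $F(x_0)\ge0$, Theorem 3 applies to both methods. In its range, the ratio of Schubert's count to that of SDBroyden tends to $\log2/\log\frac{1+\sqrt5}2=1.44\ldots$ as $\epsilon\to0$.

## 4. Comparison on Test Problems

We now show that neither sparsity nor convexity can be dropped from Theorem 3. Both comparisons are analytic. Throughout, $d=1$ and $x_0=0$. We use the standard bounds

$$\|A^{-1}\|_\infty\le\tfrac18,\qquad |v|_h\le\|v\|_\infty\le|Av|_h,\quad\text{where } |v|_h^2=h\sum_iv_i^2 .$$

### 4.1. The dense method on a convex problem

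Let $\psi$ be smooth and convex, with $\psi(u)=0$ for $u\ge0$ and $\psi(u)=-u-1/20$ for $u\le-1/10$. Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $1$ on $[0,1/8]$ and to $0$ on $[1/4,1]$. Put

$$f_i(u)=2+\kappa\big(\psi(u)+\chi(i)e^u\big).\tag{18}$$

**Theorem 4.** *For a sufficiently small fixed $\kappa>0$ and all small $h$, problem (18) satisfies Assumption 1, including $F(x_0)\ge0$. The full step dense direct Broyden method with $B_0=F'(x_0)$ converges, but*

$$\|F(x_k)\|_\infty\ge(Ck)^{-4k}\qquad\big(1\le k\le(32h)^{-1/2}\big).$$

*Hence it needs at least $c\log(1/\epsilon)/\log\log(1/\epsilon)$ iterations for all small $\epsilon\ge h^3$.*

**Proof.** Take $J=[-1,1]$. The dense update satisfies

$$B_{k+1}-F'(x_{k+1})=(B_k-F'(x_{k+1}))\Pi_{s_k}.$$

Suppose that $x_0,\dots,x_k\in J^n$ and $\sum_{j<k}\|s_j\|_\infty\le12$. Then $\|B_k-A\|_2\le C\kappa$, with $C$ independent of $\kappa$. For small $\kappa$, the matrix $B_k$ is nonsingular and $\|s_k\|_\infty\le2|r_k|_h$. We have

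$$Ax_{k+1}=-f(x_k)-(B_k-A)s_k,\qquad r_{k+1}=\big(A+D[x_k,x_{k+1}]-B_k\big)s_k .$$

If $|r_k|_h\le3$, these identities give $x_{k+1,i}=-i(1-i)+O(\kappa)$ and $|r_{k+1}|_h\le|r_k|_h/2$. Since $|r_0|_h\le3$, induction proves these statements for all $k$. The iterates therefore converge to a solution $x^*$.

Since $r_0\ge2$, Lemma 1(c) gives $s_0\le-cw$. Convexity gives $r_1\ge0$ and $\langle r_1\rangle\ge c$, and hence $x_1-x^*\ge cw$. Thus Assumption 1 holds with $Q=(0,1/8)$.

Let $\Lambda=\Omega_h\cap[1/4,3/4]$. On $\Lambda$ we have $r_0=2$ and $f_i'(0)=0$. For $k\ge1$ we have $x_k\le-1/10$ there, so

$$f_i'(x_{k,i})=-\kappa,\qquad r_k=Ax_k-\kappa x_k+2-\kappa/20\qquad\text{on }\Lambda .$$

Say that a vector has degree at most $l$ if it agrees on $\Lambda$ with a polynomial of degree at most $l$. If $Av$ has degree at most $l$, then $v$ agrees with a polynomial of degree at most $l+2$ on $\Lambda$ and its two adjacent nodes.

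We claim that $r_k$, $As_k$ and all columns of $B_k-A$ have degree at most $2k$. This holds for $k=0$. If it holds up to $k$, then $s_k$, $x_{k+1}$ and $r_{k+1}$ have degree at most $2k+2$. On $\Lambda$, the columns of $B_{k+1}-B_k$ are multiples of $\kappa s_k+(B_k-A)s_k$. Finally, $As_{k+1}=-r_{k+1}-(B_{k+1}-A)s_{k+1}$. This proves the claim.

For $k\ge1$, let $P$ be the polynomial of degree at most $2k$ representing $x_k-2/\kappa+1/20$ on $\Lambda$ and its adjacent nodes. Let $\delta_h^2$ denote the central second difference quotient. Then $r_k=U$ on $\Lambda$, where $U=-(\delta_h^2+\kappa)P$. Since $\delta_h^2$ lowers degrees by two,

$$P=-\sum_{j=0}^k(-1)^j\kappa^{-j-1}(\delta_h^2)^jU.\tag{19}$$

Let $|\cdot|_*$ be the maximum norm on the convex hull of $\Lambda$, whose length is at least $1/4$. For polynomials $V$ of degree at most $2k$, Markov's inequality gives $|V'|_*\le32k^2|V|_*$. When $32k^2h\le1$, the mean value theorem and Taylor's formula give

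$$|V|_*\le2\max_\Lambda|V|,\qquad|\delta_h^2V|_*\le2(32k^2)^2|V|_* .$$

Since $|P|_*\ge1$, (19) implies $1\le2(k+1)\kappa^{-k-1}(2048k^4)^k\|r_k\|_\infty$. This is the stated estimate. The iteration bound follows because $(32h)^{-1/2}\ge\log(1/\epsilon)$ for small $h$ and $\epsilon\ge h^3$. □

### 4.2. The sparse method on a nonconvex problem

Projection (4) depends only on the direction of $s_k(i)$. A step that is tiny and oscillatory on an interval can therefore destroy the small row sums obtained earlier. We arrange for this to happen repeatedly.

**Theorem 5.** *For each $\delta\in(0,1]$ there is $c>0$ with the following property. Let $K\ge3$ be an integer, and let $h$ be sufficiently small in terms of $K$ and $\delta$. There are $f_i\in C^\infty(\mathbb R)$, depending on $h$ and $K$, with*

$$|f_i'|\le1,\qquad|f_i''|\le1,\qquad0\le F(0)\le3\delta,$$

*such that full step SDBroyden, with $x_0=0$ and $B_0=F'(0)$, satisfies*

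$$\|F(x_k)\|_\infty\ge(c/K^2)^K\qquad(0\le k\le K).$$

On these problems $\|F'(x)^{-1}\|_\infty\le1/7$ everywhere, so Newton's residuals satisfy $\|\bar r_{k+1}\|_\infty\le\|\bar r_k\|_\infty^2/98$ from the start. For small $\delta$, Theorem 1 also applies. Thus its skipping rule cannot be omitted.

**Proof.** Fix a small $\kappa>0$, depending only on $\delta$, and put $\omega=\kappa^3/K^2$. In this proof $C$ is absolute, while $O(\cdot)$ and $o(\cdot)$ refer to $h\to0$ with $K$ and $\kappa$ fixed. We construct limiting profiles, then the steps, and finally $f$.

*Step 1: profiles.* Let $\ell=1/(20K)$. For $2\le k\le K+1$, put $\tau_k(t)=t$ if $k$ is odd and $\tau_k(t)=1-t$ if $k$ is even. Define subsets of $[0,1]$ by

$$Z_k=\{\tau_k\le0.4-2k\ell\},\qquad W_k=\{0.4-2k\ell<\tau_k<0.4-(2k-1)\ell\}.$$

The intervals $W_k$ alternate between $[0.6,0.8]$ and $[0.2,0.4]$, moving outward.

Choose smooth $\chi_k$ with values in $[0,1]$ that vanish on $Z_k$, are positive on $W_k$, and equal $1$ elsewhere. We may require $|\chi_k'|\le CK$ and $|\chi_k''|\le CK^2$. Put

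$$Y_k=(1-\chi_k)\,\omega^k\tau_k+\chi_k\,\omega^{k-1}(1-\tau_k).$$

Then $Y_k(0)=Y_k(1)=0$. The function $Y_k''$ vanishes outside $W_k$, and $|Y_k''|\le CK^2\omega^{k-1}$.

For $2\le k\le K$, let $S_k=Y_{k+1}-Y_k$. Direct substitution gives

$$S_k=-\chi_k\,\omega^{k-1}(1-\tau_k-\omega\tau_k)\quad\text{if }\tau_k\le0.6,$$

$$S_k\le-\tfrac12\omega^{k-1}(1-\tau_k)\quad\text{if }\tau_k\ge0.6 .$$

Thus $S_k=0$ on $Z_k$ and $S_k<0$ on $(0,1)\setminus Z_k$. Set $V_k=Y_{k+1}''/S_k$ on $W_{k+1}$ and $V_k=0$ elsewhere. Then $V_k$ is continuous, $|V_k|\le C\kappa^3\le\kappa/6$, and $S_k$ is the unique solution of

$$-S''+V_kS=Y_k'',\qquad S(0)=S(1)=0.\tag{20}$$

Finally, let $S_0=-t(1-t)$, $S_1=-\kappa\phi$ and $Z_1=[0,1/2]$. Here $\phi\ge0$ is a fixed smooth function, supported in $(0.5,0.95)$ and equal to $1$ on $[0.55,0.9]$.

For $k\ge1$ and $j\ge k+2$, there are two cases. If $j-k$ is even, $\overline W_j$ lies in the interior of $Z_k$. If $j-k$ is odd, $S_k<0$ on $\overline W_j$.

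*Step 2: steps and matrices.* Call a node *active* if it lies in $3h\mathbb Z\cap(W_3\cup\dots\cup W_{K+1})$. Active nodes have disjoint stencils. Prescribe $(D_0)_{ii}=\kappa$ at active nodes and $0$ elsewhere, and prescribe $D_k=0$ for $k\ge1$. Given the steps, define $E_k$ by (4) with $E_0=0$, and set

$$B_k=A+D_k+E_k,\qquad r_k=-B_ks_k .$$

Only active rows of $E_k$ are nonzero, and their Euclidean norms are at most $\kappa$. Hence $\|B_k^{-1}\|_\infty\le1/7$.

We construct $s_0,\dots,s_K$ with $\|s_k-S_k\|_\infty=o(1)$ and $\|As_k\|_\infty=O(1)$, so that the following hold for $1\le k\le K$:

- $(\mathrm A_k)$ Active rows of $E_k$ in $W_j$, $j\ge k+2$, equal $\frac\kappa3(-1,2,-1)+O(h)$.
- $(\mathrm B_k)$ If $k\ge2$, the active row $i\in W_{k+1}$ of $E_k$ has sum $3V_k(i)$.

Take $s_0=S_0$ on the grid. Then (4) gives $(\mathrm A_1)$. For $k\ge1$ we take $s_k=\hat s_k+z_k$. The main part $\hat s_k$ will approximate $S_k$ and vanish on the stencils of all active nodes in $Z_k$. We set $z_K=0$.

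For $k<K$, choose $z_k$ as follows. Let $e\in\mathbb R^3$ be the row of $E_k$ at an active node $i\in W_{k+2}$. As $z\ne0$ varies, $\Pi_ze$ covers the sphere with diameter $[0,e]$. By $(\mathrm A_k)$, the sum of its entries takes every value in $[-\kappa/2,\kappa/2]$. Choose $z_k(i)\ne0$ to make this sum $3V_{k+1}(i)$, and scale it so that its entries are at most $h^3$ in absolute value. Set $z_k=0$ off these stencils. This gives $(\mathrm B_{k+1})$.

At an active node of $W_j$ with $j\ge k+3$, the vector $s_k(i)$ is either zero or a multiple of $(1,1,1)+O(h)$. Thus $(\mathrm A_{k+1})$ also holds.

It remains to choose $\hat s_k$. Take $\hat s_1=S_1$. For $k\ge2$, regard the row sums $\sigma_{k,i}$ of $E_k$ as a bounded step function. This function converges weakly to $V_k$. On $W_j$ with $j\ge k+1$, that follows from $(\mathrm A_k)$ and $(\mathrm B_k)$. On $W_j$ with $3\le j\le k$, the identity $E_ks_{k-1}=0$ gives $\sigma_{k,i}s_{k-1,i}=O(h)$. Since $S_{k-1}<0$ there, dominated convergence applies.

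Define

$$g_2=-E_1s_1-Y_2'',\qquad g_k=-E_{k-1}s_{k-1}\quad(k\ge3).$$

For any $v$ with $\operatorname{Lip}(v)=O(1)$, we have $(E_jv)_i=\sigma_{j,i}v_i+O(h)$. It follows that $g_k$ is bounded and converges weakly to $-Y_k''$. Moreover, $g_k=O(h)$ on $Z_k$, by $(\mathrm A_{k-1})$.

Let $v=-B_k^{-1}g_k$. Then $Av=-g_k-E_kv$ is bounded. By the Arzelà–Ascoli theorem and uniqueness in (20), $v$ and its first difference quotients converge uniformly to $S_k$ and $S_k'$. On $Z_k$, therefore, $v$, its first difference quotients and $Av$ are all $o(1)$.

Choose a smooth $\zeta$, independent of $h$ and supported in the interior of $Z_k\cap[0.1,0.9]$, that equals $1$ near each $\overline W_j\subset Z_k$. Put $\hat s_k=(1-\zeta)v$. This has the required properties. In addition,

$$r_k-g_k=B_k(\zeta v-z_k)=o(1),\quad\text{with support in }Z_k\cap[0.1,0.9].\tag{21}$$

*Step 3: the nonlinearity.* Put $x_k=s_0+\dots+s_{k-1}$, and let $b_k=r_{k+1}-r_k-As_k$ for $0\le k<K$. Then $b_0=r_1+D_0s_0$, and $b_k=r_{k+1}+E_ks_k$ for $k\ge1$. By the construction and (21):

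- $|b_0|\le C\kappa$, and $b_0$ is supported in $[0.1,0.96]$.
- $|b_1|\le C\kappa^3$, and $b_1$ is supported in $[0.6,0.9]$, where $s_1=-\kappa$.
- For $k\ge2$, $b_k=o(1)$, and $b_k$ is supported in a fixed compact set on which $S_k<0$.

Let $\xi$ be a fixed smooth function with $\xi=0$ on $(-\infty,1/3]$ and $\xi=1$ on $[2/3,\infty)$. Omitting terms with zero coefficient, define

$$f_i(u)=r_{0,i}+(D_0)_{ii}\,u\Big(1-\xi\Big(\frac u{s_{0,i}}\Big)\Big)+\sum_{k=0}^{K-1}b_{k,i}\,\xi\Big(\frac{u-x_{k,i}}{s_{k,i}}\Big).$$

The three bounds above give $|f_i'|,|f_i''|\le C\kappa$ for small $h$.

Every step satisfies $s_j\le o(1)$. Hence, at $u=x_{j,i}$, the argument of $\xi$ in a retained term of index $k$ is at most $o(1)$ if $j\le k$, and at least $1-o(1)$ if $j>k$. Consequently,

$$F(x_j)=Ax_j+r_0+\sum_{k<j}b_k=r_j,\qquad F'(x_j)=A+D_j\qquad(0\le j\le K).$$

So SDBroyden generates exactly these iterates and matrices. We have $2\le r_0\le3$, and $\|r_k\|_\infty\ge7\|s_k\|_\infty\ge\omega^K$ for $k\le K$.

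Finally, replace $f_i(u)$ by $\delta f_i(u/\delta)$. This multiplies the iterates and residuals by $\delta$ and leaves the matrices unchanged. If $C\kappa\le\delta$, the required derivative bounds hold. The theorem follows with $c=\delta\kappa^3$. □

## 5. Conclusions

On the convex problems of Assumption 1, mesh refinement turns the full step sparse direct Broyden method into Newton's method. For small tolerances down to $h^q$ with $q<3$, it loses at most one iteration. From a supersolution, Schubert's method follows a secant iteration of golden-ratio order, and the dense direct method can need exponentially more iterations than either. Problem (18) therefore exhibits, with proof, the ordering of the three methods that Cao and Han observed numerically. Without convexity the unmodified method loses this guarantee, while the skipping rule gives a local Newton-like estimate at every iteration.

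We have not treated line searches, gradient-dependent nonlinearities or general domains. We also do not claim that the restriction $q<3$ is optimal.
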